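# Regret for Online Regression on Photons That Must Be Measured

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online classification of polarized photons, a learner predicts a binary label for each photon and competes under logarithmic loss with experts $p(\mathbf w\cdot\mathbf x)$ indexed by the Bloch sphere. Heidari, Jacquet and Szpankowski bound the regret over $T$ rounds by $\log T$ plus a data-dependent term, using a predictor that knows the states. We determine what remains of this bound when the learner must measure $k$ copies of each state and keeps only classical data between rounds.

For every nonconstant continuous link $p$ with values in $(0,1)$ and every $k$, the minimax regret is linear in $T$. For $C^1$ links with $p'\neq0$ we find the exact exponent (a limit inferior) at which the regret per round decays in $k$. It is determined by the complex singularities of $p$ and the complex points where $p$ equals $0$ or $1$. Picard's theorem makes it finite, and the modular function gives its supremum over links of a given contrast. For the Born rule the regret is $\Theta\big(T/(k\min\{k,\log(T/k)\})\big)$ when $k\le T/\log^2T$, and it is $\log T+O(1)$ if and only if $k=\Omega(T)$.

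## 1. Introduction

Online regression is a repeated game between nature and a learner. In round $t$ the learner receives a feature $\mathbf x_t$, assigns probabilities to the two labels, and pays the negative logarithm of the probability given to the true label $y_t$. The *regret* is its total loss minus that of the best expert in a fixed class. When the features are known in advance, the minimax regret is the logarithm of a Shtarkov sum.

Heidari, Jacquet and Szpankowski (henceforth HJS) estimate this sum for a general link $p$ and for weights on a manifold. They apply the estimate to photons, whose polarizations lie on the Bloch sphere. Their Theorem 4 and Corollary 5 then give bounds with leading term $\log T$.

HJS point out that a photon can be observed only by measuring it. Their predictor, however, is computed from the exact vectors $\mathbf x_1,\dots,\mathbf x_T$. We ask how far their bounds extend to a learner that has to measure, and we give it $k$ copies of each state.

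Such a learner meets two obstacles. It may be unable to *reproduce* an expert, because its outcome probabilities are polynomials of degree $k$ in $\mathbf x$. It may also be unable to *identify* the best expert, because it sees only $k$ moments of the data and the loss is not a polynomial. The second obstacle persists even when every expert is a one-photon measurement.

**Main Contribution.** Theorem 1 shows that no nonconstant continuous link with values in $(0,1)$ admits sublinear regret for any fixed $k$. When $p$ is $C^1$ and $p'\ne0$, it gives the exact exponent of the regret per round as the smaller of two terms, one for each obstacle. Corollary 2 optimizes this exponent over the link. Theorem 3 treats the Born rule, which is the setting of Corollary 5 of HJS. It shows that regret $\log T+O(1)$ requires order $T$ copies of *each* photon.

**Related Work.** Later work on the Shtarkov sum, such as Drmota et al. (2026) and Chardon et al. (2026), assumes known features. In online learning of quantum states the learner also receives classical descriptions of its inputs (Aaronson et al., 2018; Li and Tseng, 2026). Guţă and Kotłowski (2010) learn from single copies, but their loss is the error probability, which is linear in the state.

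The closest earlier result is classical. Cesa-Bianchi et al. (2010) show that online learning from one noisy copy of each feature is in general impossible when the noise law is unknown. They also obtain $O(\sqrt T)$ regret for analytic convex losses from a random, unbounded number of copies. In our problem the learner chooses the measurement and knows its noise, and we obtain matching bounds in terms of a fixed budget $k$. Kim et al. (2026) study logistic regression with noisy features, but their comparator also uses the noisy features.

Several ingredients come from elsewhere. The pairing of polynomial approximation with moment matching goes back to Lepski et al. (1999). The scales $1/k$ and $1/\sqrt{k\log T}$, whose squares occur in Theorem 3, appear in the estimation of binomial mixtures (Tian et al., 2017; Vinayak et al., 2019). Nacu and Peres (2005) connect analyticity to fast simulation of one coin by another, a classical relative of the first obstacle. Our learner for general links uses the variance penalty of $Q$-aggregation (Dai et al., 2012).

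## 2. Main Results

We define the game, state the result for general links, and then turn to the Born rule.

### 2.1. Problem Formulation

A pure polarization state is a projector $\Pi_{\mathbf x}$ on $\mathbb C^2$, indexed by a point $\mathbf x$ of the unit sphere $\mathcal S\subset\mathbb R^3$, with $\operatorname{tr}\Pi_{\mathbf w}\Pi_{\mathbf x}=(1+\mathbf w\cdot\mathbf x)/2$. For a link $p:[-1,1]\to[0,1]$ write $p_+=p$ and $p_-=1-p$. Expert $\mathbf w\in\mathcal S$ gives the label $y\in\{-1,1\}$ probability $p_y(\mathbf w\cdot\mathbf x)$.

Nature fixes $(\mathbf x^T,y^T)$ in advance. Before round $t$ the learner holds a classical *record* of earlier outcomes, labels and random bits. Based on it, the learner performs any joint measurement on $\Pi_{\mathbf x_t}^{\otimes k}$. The outcome includes a guess of $y_t$, and then $y_t$ is revealed. Given the record, the guess equals $y$ with probability
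$$q_t(y|\mathbf x_t)=\operatorname{tr}\big(E_t(y)\Pi_{\mathbf x_t}^{\otimes k}\big),\qquad E_t(y)\ge0,\quad E_t(1)+E_t(-1)=I .$$
As in HJS, the loss is minus the logarithm of the probability of a correct guess. The minimax regret is
$$r_{T,k}(p)=\inf_{\text{learner}}\ \sup_{\mathbf x^T,y^T}\Big\{-\mathbb E\sum_{t=1}^T\log q_t(y_t|\mathbf x_t)+\sup_{\mathbf w\in\mathcal S}\sum_{t=1}^T\log p_{y_t}(\mathbf w\cdot\mathbf x_t)\Big\}.$$

Restarting the learner shows that $r_{T,k}$ is subadditive in $T$. Hence
$$\gamma_k(p):=\lim_{T\to\infty}\frac{r_{T,k}(p)}T=\inf_T\frac{r_{T,k}(p)}T$$
exists. It is at most $\log2$ and is nonincreasing in $k$. We study the exponent
$$\kappa(p)=\liminf_{k\to\infty}\frac1k\log\frac1{\gamma_k(p)} .$$

### 2.2. General Result

Let $\mathcal E_\rho\subset\mathbb C$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $\rho>1$. Define

- $\rho_1$, the supremum of those $\rho$ for which $p$ extends holomorphically to $\mathcal E_\rho$;
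- $\rho_0\le\rho_1$, the supremum of those $\rho$ for which this extension also omits the values $0$ and $1$.

Both equal $1$ if $p$ is not analytic. Put
$$\psi(b)=\tfrac12\big[(1+b)\log(1+b)+(1-b)\log(1-b)\big].$$
The ratio $\psi(b)/b$ increases strictly from $0$ to $\log 2$ on $(0,1]$. For $1<\rho<2$ let $\beta(\rho)$ solve $\psi(\beta)/\beta=\log\rho$. Set $\beta(1)=0$, and $\beta(\rho)=1$ for $2\le\rho\le\infty$.

**Theorem 1** *Let $p:[-1,1]\to(0,1)$ be continuous and nonconstant. Then $\gamma_k(p)>0$ for every $k$, and*
$$\kappa(p)\le\min\big\{2\log\rho_0,\ \beta(\rho_1)\log\rho_1\big\}<\infty. \tag{1}$$
*The first inequality is an equality if $p$ is $C^1$ and $p'\neq0$ on $[-1,1]$.*

The first term is the price of identifying the best expert, and the second is the price of reproducing it. Equality holds for every nonconstant link satisfying hypothesis (H) of HJS, which requires $-\log p_\pm$ to be convex with bounded derivatives. Indeed, a zero of $p'$ would minimize both functions and force $p$ to be constant.

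**Example 1 (Noisy Polarizer)** *Let $p(s)=(1+vs)/2$ with $0<v<1$. Every expert is a one-photon measurement and $\rho_1=\infty$. Since $p(\mp1/v)\in\{0,1\}$, we get $\kappa=2\operatorname{arcosh}(1/v)$.*

**Example 2 (Logistic Function)** *Let $p(s)=(1+e^{\theta s})^{-1}$ with $\theta>0$. Then $\log\rho_0=\log\rho_1=\operatorname{arsinh}(\pi/\theta)$. Thus $\kappa=\operatorname{arsinh}(\pi/\theta)$ for $\theta\le4\pi/3$, and a factor $\beta<1$ appears beyond this threshold. The link in Example 3 of HJS is the case $\theta=1$, for which $\kappa=1.862\ldots$*

We can also find the best exponent available to a link of given contrast. Let
$$K(m)=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-m\sin^2\phi}},\qquad \tau(m)=\frac{K(1-m)}{K(m)} .$$

**Corollary 2** *Let $0<a<1/2$. Over continuous links $p:[-1,1]\to(0,1)$ that take both values $a$ and $1-a$,*
$$\sup_p\kappa(p)=\frac\pi2\,\tau\!\left(\Big(\frac{\tau(a)-1}{\tau(a)+1}\Big)^4\right).$$
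*The supremum is approached by increasing polynomial links.*

The proof is in Appendix A. As $a\to0$ the supremum is asymptotic to $\pi^2/(2\log\log(1/a))$. The noisy polarizer with the same contrast has only $\kappa\sim4\sqrt a$.

### 2.3. Minimax Regret for the Born Rule

The ideal polarizer takes the values $0$ and $1$ on the interval itself, and the decay in $k$ becomes polynomial. Here we give bounds for finite $T$, proved in Appendices B and C.

**Theorem 3** *Let $p(s)=(1+s)/2$. There are absolute constants $c,C>0$ such that for all $T\ge2$ and $k\ge1$,*
$$r_{T,k}(p)\ge\log T+\frac{cT}{k\min\{k,\log(2+T/k)\}}-C, \tag{2}$$
$$r_{T,k}(p)\le\log(T+1)+\frac{CT}{k\min\{k,\log(2+T/(k\log T))\}}. \tag{3}$$

In particular $\gamma_k=\Theta(k^{-2})$, and $r_{T,k}=\log T+O(1)$ if and only if $k=\Omega(T)$. For large $T$ and $k\le T/\log^2T$, the two bounds agree up to a constant factor. For larger $k$, a factor $O(\log\log T)$ remains between their second terms.

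## 3. Proof of Theorem 1

We first describe which functions a $k$-copy measurement can produce. We then prove one lower bound for each obstacle, and finally construct a learner.

**Preliminaries.** Let $\sigma$ be the uniform probability on $\mathcal S$, and let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $\mathcal S$. Let $P_j$ be the Legendre polynomials and $\widehat f(j)=\frac12\int_{-1}^1fP_j$. We use two classical facts. The Funk–Hecke formula says that, for a spherical harmonic $H$ of degree $j$,
$$\int f(\mathbf w\cdot\mathbf x)H(\mathbf x)\,d\sigma(\mathbf x)=\widehat f(j)H(\mathbf w). \tag{4}$$
Next, if $f$ is continuous and $\rho\in[1,\infty]$ is the parameter of its largest ellipse of holomorphy, then
$$\limsup_{j\to\infty}|\widehat f(j)|^{1/j}=1/\rho. \tag{5}$$
When $\rho>1$, the series $\sum_j(2j+1)\widehat f(j)P_j$ converges to $f$ locally uniformly in $\mathcal E_\rho$ (Szegő, 1975, Theorem 9.1.1).

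Write $f_y=\log p_y$ and $\delta=\min_{y,s}p_y(s)>0$. Ellipses are simply connected, so $\rho_0$ is the smaller of the parameters of $f_+$ and $f_-$.

For a real function $f$ on $\mathcal S$ define
$$\operatorname{Op}(f)=(k+1)\int f(\mathbf v)\,\Pi_{\mathbf v}^{\otimes k}\,d\sigma(\mathbf v).$$
The operator $\operatorname{Op}(1)$ is the projector onto the symmetric subspace, which has dimension $k+1$ (Harrow, 2013). We restrict all operators to that subspace, so that $\min f\le\operatorname{Op}(f)\le\max f$.

The *covariant measurement* $(k+1)\Pi_{\mathbf v}^{\otimes k}d\sigma(\mathbf v)$ has an outcome $\hat{\mathbf x}$ with density $(k+1)\big((1+\hat{\mathbf x}\cdot\mathbf x)/2\big)^k$. Put
$$Df(\mathbf x)=\mathbb Ef(\hat{\mathbf x})=\operatorname{tr}\big(\operatorname{Op}(f)\Pi_{\mathbf x}^{\otimes k}\big).$$
By (4) and Rodrigues' formula, $D$ multiplies harmonics of degree $j$ by
$$\lambda_j=\frac{k!\,(k+1)!}{(k-j)!\,(k+j+1)!}\quad(j\le k),\qquad\lambda_j=0\quad(j>k). \tag{6}$$
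Thus $D$ is invertible on $\mathcal P_k$. Stirling's formula gives, uniformly in $j\le k$,
$$\sqrt{\lambda_j}=\exp\big(-k\psi(j/k)+O(\log k)\big). \tag{7}$$
Finally, $\operatorname{tr}\operatorname{Op}(f)^2=(k+1)\int fDf\,d\sigma$. A harmonic $H$ of degree $j$ with $|H|\le1$ therefore satisfies
$$\|\operatorname{Op}(H)\|_{\rm HS}\le\sqrt{(k+1)\lambda_j}. \tag{8}$$

**Lemma 4** *Let $\rho_1>1$ and $0<b<\beta(\rho_1)$. Let $p^{(k)}$ be the Legendre series of $p$ truncated at degree $\lfloor bk\rfloor$. For all large $k$ there are operators $0\le E_{\mathbf w}\le I$, continuous in $\mathbf w$, with $\operatorname{tr}(E_{\mathbf w}\Pi_{\mathbf x}^{\otimes k})=p^{(k)}(\mathbf w\cdot\mathbf x)$.*

**Proof** Let $f(\mathbf x)=p^{(k)}(\mathbf w\cdot\mathbf x)$ and $E_{\mathbf w}=\operatorname{Op}(D^{-1}f)$. The trace identity holds by construction. For large $k$ the spectrum of $\operatorname{Op}(f)$ lies in $[\delta/2,1-\delta/2]$. By (8),
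$$\|E_{\mathbf w}-\operatorname{Op}(f)\|\le\sum_{j\le bk}(2j+1)|\widehat p(j)|\,(\lambda_j^{-1}-1)\min\big\{1,\sqrt{(k+1)\lambda_j}\big\}.$$
It suffices to show that this sum tends to zero.

Choose $\rho$ with $e^{\psi(b)/b}<\rho<\rho_1$, so that $\widehat p(j)=O(\rho^{-j})$. The terms with $j\le k^{1/3}$ contribute $o(1)$, because $\lambda_j\to1$ uniformly in that range. For the others, $k\psi(j/k)\le j\psi(b)/b$, so (7) bounds the $j$th term by $k^{O(1)}(e^{\psi(b)/b}/\rho)^j$. Their sum is also $o(1)$. ■

**Lower Bounds.** We let nature draw the data at random, which can only help the learner.

**Lemma 5** *For all $j$ and $k$, $\ \gamma_k\ge|\widehat p(j)|-\sqrt{\lambda_j}$.*

**Proof** Fix $\mathbf w$, abbreviate $p_y=p_y(\mathbf w\cdot\mathbf x)$, and let $H(\mathbf x)=\pm P_j(\mathbf w\cdot\mathbf x)$ with the sign of $\widehat p(j)$. Draw the features independently from $\sigma$, and give label $y$ probability $p_y(1+yp_{-y}H)$. These two numbers are nonnegative and sum to one.

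For any prediction $q$, the inequality $\log z\ge1-1/z$ gives
$$\mathbb E\log\frac{p_y}{q(y|\mathbf x)}\ge1-\int\sum_yq(y|\mathbf x)(1+yp_{-y}H)\,d\sigma=\int H\,\big(p_+-q(1|\mathbf x)\big)\,d\sigma .$$
Here $\int Hp_+\,d\sigma=|\widehat p(j)|$. If $q(1|\mathbf x)=\operatorname{tr}(E\,\Pi_{\mathbf x}^{\otimes k})$ with $0\le E\le I$, then $\|E\|_{\rm HS}\le\sqrt{k+1}$. By (8),
$$\int Hq(1|\mathbf x)\,d\sigma=\frac{\operatorname{tr}(E\operatorname{Op}(H))}{k+1}\le\sqrt{\lambda_j}.$$
Summing over the rounds proves the lemma. ■

**Lemma 6** *If $p$ is Lipschitz, there is $c_p>0$ such that $\gamma_k\ge c_p\widehat{f_y}(j)^2$ for all $j>k$ and both $y$.*

**Proof** Fix a label $y_0$ and put $a=\widehat{f_{y_0}}(j)$. Let $\mathbf w_\alpha=(\cos\alpha,\sin\alpha,0)$ and $H(\mathbf x)=\operatorname{Im}(x_1+ix_2)^j$, so that $H(\mathbf w_\alpha)=\sin j\alpha$. Nature draws a fair sign $\xi$ and then samples independently from the probability measure
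$$\mu_\xi(d\mathbf x,y)=\big[p_y(\mathbf w_0\cdot\mathbf x)+\xi\delta H(\mathbf x)\mathbf 1\{y=y_0\}\big]\,d\sigma(\mathbf x).$$

The entries of $\Pi_{\mathbf x}^{\otimes k}$ lie in $\mathcal P_k$ and are orthogonal to $H$. For any measurement, the joint law of outcome and label is therefore the same under both signs. By induction the record is independent of $\xi$, and given the record the next example has law $\mu_0$. Under $\mu_0$ the true conditional law is that of expert $\mathbf w_0$. So the learner's expected loss per round is at least $R(\mathbf w_0)$, where $R(\mathbf w)$ denotes the expected loss of $\mathbf w$ under $\mu_0$.

By (4), expert $\mathbf w_{\xi\alpha}$ has expected loss $R(\mathbf w_{\xi\alpha})-\delta a\sin j\alpha$ under $\mu_\xi$. Bounding relative entropy by $\chi^2$ gives $R(\mathbf w_{\pm\alpha})-R(\mathbf w_0)\le C_p\alpha^2$.

Take $\alpha=ca/j$ with $c\log(1/\delta)\le1$, so that $|ca|\le1$. The regret per round is then at least $(\delta c/2-C_pc^2)a^2$. A small enough $c$, depending only on $p$, completes the proof. ■

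We now derive (1). Suppose $\rho_1<\infty$, and by (5) choose degrees $j\to\infty$ with $|\widehat p(j)|^{1/j}\to1/\rho_1$.

- If $\rho_1\ge2$, Lemma 5 with $k=j-1$ gives $\kappa\le\log\rho_1$.
- If $\rho_1<2$, take $b\in(\beta(\rho_1),1)$ and $k=\lceil j/b\rceil$. By (7), $\lambda_j^{1/(2j)}\to e^{-\psi(b)/b}<1/\rho_1$. Hence eventually $\gamma_k\ge|\widehat p(j)|/2$, and $\kappa\le b\log\rho_1$.

This proves $\kappa\le\beta(\rho_1)\log\rho_1$. If $\rho_1=1$, both sides of the first inequality in (1) are zero. Otherwise $p$ is analytic, and Lemma 6 with $k=j-1$, together with (5), gives $\kappa\le2\log\rho_0$.

By Picard's theorem an entire function omitting $0$ and $1$ is constant, so $\rho_0<\infty$. Thus $\kappa<\infty$, and $\gamma_k>0$ for infinitely many $k$. By monotonicity, $\gamma_k>0$ for all $k$.

**Upper Bound.** Assume $m=\min|p'|>0$. We may assume $\rho_1>1$, so that $\rho_0>1$ as well. Fix $b$ as in Lemma 4, let $k$ be large, and put $\zeta_k=\|p-p^{(k)}\|_\infty\le\delta/2$. Integrating the truncated Legendre series of $f_y'$ gives polynomials $Q_y$ of degree at most $k$. With $\epsilon_k=\max_y\|f_y'-Q_y'\|_\infty$, (5) yields
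$$\limsup_k\epsilon_k^{1/k}\le\rho_0^{-1},\qquad\limsup_k\zeta_k^{1/k}\le\rho_1^{-b}. \tag{9}$$

The learner maintains a probability measure $\pi_t$ on $\mathcal S$, with mean $\bar{\mathbf w}_t$. Put $c=m^2/4$ and define the surrogate loss
$$\ell_t(\mathbf w;\mathbf x,y)=-Q_y(\mathbf w\cdot\mathbf x)-c\big((\mathbf w-\bar{\mathbf w}_t)\cdot\mathbf x\big)^2,$$
which lies in $\mathcal P_k$ as a function of $\mathbf x$. The penalty term makes the approximation error enter quadratically: for every $\mathbf w_*$, $\mathbf x$ and $y$,
$$\log\frac{p_y(\mathbf w_*\cdot\mathbf x)}{\int p_y(\mathbf w\cdot\mathbf x)\,d\pi_t}\le\int\ell_t(\mathbf w;\mathbf x,y)\,d\pi_t-\ell_t(\mathbf w_*;\mathbf x,y)+\frac{\epsilon_k^2}{m^2}. \tag{10}$$

To prove (10), let $s=\mathbf w\cdot\mathbf x$ have mean $\bar s$ and variance $v$ under $\pi_t$, and let $s_*=\mathbf w_*\cdot\mathbf x$. The function $-\log$ is $1$-strongly convex on $(0,1]$, and $\operatorname{Var}p_y(s)\ge m^2v$. So the left side is at most $\int(f_y(s_*)-f_y(s))\,d\pi_t-2cv$. Moreover,
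$$f_y(s_*)-f_y(s)-\big(Q_y(s_*)-Q_y(s)\big)\le\epsilon_k|s-s_*|\le c(s-s_*)^2+\epsilon_k^2/m^2 .$$
Since $\int(s-s_*)^2d\pi_t=v+(s_*-\bar s)^2$, (10) follows.

In each round the learner *explores* with probability $T^{-1/4}$. It then guesses at random, performs the covariant measurement, and sets
$$\hat\ell_t(\mathbf w)=T^{1/4}\big(D^{-1}\ell_t(\mathbf w;\cdot,y_t)\big)(\hat{\mathbf x}_t).$$
Otherwise it uses $E_t(1)=\int E_{\mathbf w}\,d\pi_t$ and sets $\hat\ell_t=0$. Given the earlier rounds, $\hat\ell_t(\mathbf w)$ is unbiased for $\ell_t(\mathbf w;\mathbf x_t,y_t)$. Its absolute value and its Lipschitz constant in $\mathbf w$ are at most $B=O_{p,k}(T^{1/4})$.

Take $d\pi_t\propto\exp(-\eta\sum_{r<t}\hat\ell_r)\,d\sigma$ with $\eta=T^{-3/4}$. Apply Hoeffding's lemma in each round, and restrict the final normalizing integral to the cap $|\mathbf w-\mathbf w_*|\le1/T$, which has measure $1/(4T^2)$. This gives
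$$\sum_t\Big(\int\hat\ell_t\,d\pi_t-\hat\ell_t(\mathbf w_*)\Big)\le\frac{\log(4T^2)}\eta+\frac{\eta TB^2}2+B=o(T).$$

Now take expectations and use (10). Exploration adds at most $T^{3/4}\log2$ to the loss. Replacing $p$ by $p^{(k)}$ adds at most $2\zeta_k/\delta$ per round. Therefore
$$\gamma_k\le\epsilon_k^2/m^2+2\zeta_k/\delta .$$
By (9), $\kappa\ge\min\{2\log\rho_0,\,b\log\rho_1\}$. Letting $b\uparrow\beta(\rho_1)$ completes the proof of Theorem 1. ■

## References

S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. In *NeurIPS*, 2018.

F. A. Berezin. General concept of quantization. *Comm. Math. Phys.*, 40, 1975.

N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data with kernels. In *COLT*, 2010.

H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

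D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.*, 40, 2012.

M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski. Phase transition of regret for logistic regression with large weights. In *ALT*, 2026.

M. Guţă and W. Kotłowski. Quantum learning: optimal classification of qubit states. arXiv:1004.2468, 2010.

A. W. Harrow. The church of the symmetric subspace. arXiv:1308.6595, 2013.

M. Heidari, P. Jacquet, and W. Szpankowski. Regret for online regression with general log-type losses. Manuscript.

S. Kim, K. Jang, and S.-Y. Yun. Beyond second-order information: paid logistic regression with noisy features. arXiv:2610.12919, 2026.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

Y.-H. Li and W.-F. Tseng. Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means. arXiv:2610.21273, 2026.

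Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 15, 2005.

Z. Nehari. *Conformal Mapping*. McGraw-Hill, 1952.

G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

## Appendix A. Proof of Corollary 2

The function $\tau$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, and $\tau(1-m)=1/\tau(m)$. We use two classical facts (Nehari, 1952, Chapter VI).

- The modular function $\Lambda$ is a holomorphic covering of $\mathbb C\setminus\{0,1\}$ by the upper half-plane, and $\Lambda(i\tau(m))=m$.
- The conformal map $\varphi_\rho$ of $\mathcal E_\rho$ onto the unit disc, with $\varphi_\rho(0)=0$ and $\varphi_\rho'(0)>0$, sends $[-1,1]$ onto $[-r,r]$, where $2\log\rho=\frac\pi2\tau(r^4)$.

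Let $1<\rho<\rho_0$. On $\mathcal E_\rho$ the link lifts to a holomorphic map $\tilde p$ into the half-plane with $\Lambda\circ\tilde p=p$. By uniqueness of path lifting we may take $\tilde p(s)=i\tau(p(s))$ on $[-1,1]$.

The image of this segment contains $i\tau(a)$ and $i/\tau(a)$, which are at hyperbolic distance $2\log\tau(a)$. The segment has hyperbolic diameter $2\log\frac{1+r}{1-r}$ in $\mathcal E_\rho$. The Schwarz–Pick lemma gives
$$r\ge r_a:=\frac{\tau(a)-1}{\tau(a)+1}.$$
Hence $\kappa\le2\log\rho_0\le\frac\pi2\tau(r_a^4)$. This also holds trivially when $\rho_0=1$.

Conversely, let $\rho_*$ correspond to $r_a$ and put
$$p_*=\Lambda\Big(i\,\frac{1-\varphi_{\rho_*}}{1+\varphi_{\rho_*}}\Big).$$
This function omits $0$ and $1$ on $\mathcal E_{\rho_*}$, has nonvanishing derivative, and increases from $a$ to $1-a$ on $[-1,1]$.

Add affine corrections to its Legendre partial sums so that the endpoint values are exact. The resulting real polynomials converge to $p_*$ locally uniformly, together with their derivatives. For any $1<\rho<\rho_*$ they eventually omit $0$ and $1$ on $\mathcal E_\rho$ and have positive derivative on $[-1,1]$. Since they have $\rho_1=\infty$, Theorem 1 gives $\kappa\ge2\log\rho$. ■

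## Appendix B. Proof of Theorem 3: Lower Bound

The perturbation in Lemma 6 is unavailable, because the label probabilities now vanish. We use a localized one. Integrals over $\theta\in[-\pi,\pi]$ are taken with respect to $d\theta/2\pi$.

**Construction.** Let $L$ be the least even integer with
$$L\ge\min\Big\{k,\sqrt{2k\log\big(2^{13}(2+T/k)\big)}\Big\},$$
and put $N=2L$. Define the Fejér kernel $g$ and an odd function $h$ by
$$g(\theta)=\frac{\sin^2(L\theta/2)}{L\sin^2(\theta/2)}=\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)e^{ij\theta},$$
$$h(\theta)=\frac{g(\theta)\sin(N\theta)\sin^2(N\theta/2)}{N^2}=\frac{g(\theta)(2\sin N\theta-\sin2N\theta)}{4N^2}.$$
Then $|h|\le g\sin^2(\theta/2)$ and $\int|h|\le N^{-2}$.

Nature draws $\mathbf w\sim\sigma$ and a fair sign $\xi$. Let $\mathbf w_\theta$ be a unit-speed great circle, chosen measurably from $\mathbf w$, with $\mathbf w_0=\mathbf w$.

- In the first $T_0=\lfloor T/2\rfloor$ rounds, the features are uniform and the labels follow expert $\mathbf w$.
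- In the remaining rounds $\mathbf x=\mathbf w_\theta$, and $(\theta,y)$ has density
$$\mu_\xi(\theta,1)=g\cos^2(\theta/2),\qquad\mu_\xi(\theta,-1)=g\sin^2(\theta/2)+\xi h .$$

The rounds are independent given $(\mathbf w,\xi)$. We compare both the learner and a tilted expert with expert $\mathbf w$.

**The learner in the first phase.** Even a learner that sees the features has expected excess loss at least the mutual information $I(\mathbf w;\mathbf x^{T_0},y^{T_0})$. The vectors $\mathbf z_t=y_t\mathbf x_t$ have density $1+\mathbf w\cdot\mathbf z$. So $\tilde{\mathbf w}=\frac3{T_0}\sum_{t\le T_0}\mathbf z_t$ satisfies $\mathbb E|\tilde{\mathbf w}-\mathbf w|^2=8/T_0$.

Any ball of radius $r$ in $\mathbb R^3$ has $\sigma$-measure at most $r^2$, and therefore $\int e^{-T_0|\mathbf v-\tilde{\mathbf w}|^2}d\sigma(\mathbf v)\le1/T_0$. Using this function, normalized, as a trial posterior shows that the mutual information is at least $\log T_0-8$.

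**The learner in the second phase.** Condition on $\mathbf w$ and put $A=\int h(\theta)\Pi_{\mathbf w_\theta}^{\otimes k}$. For any measurement, the laws of outcome and label under the two signs differ by at most the trace norm $\|A\|_1$ in total variation. By coupling, the laws of the record differ by at most $T\|A\|_1$. We claim
$$T\|A\|_1\le2^{-13}. \tag{11}$$

All frequencies of $h$ exceed $L$, so $A=0$ if $L\ge k$. Otherwise, in a suitable basis, $\Pi_{\mathbf w_\theta}=\phi\phi^{\mathsf T}$ with $\phi=(\cos\frac\theta2,\sin\frac\theta2)^{\mathsf T}$. At $\theta+is$ this matrix has trace norm $\cosh s\le e^{s^2/2}$. Writing $Lg=\sum_{0\le j<L}e^{ij\theta}\sum_{0\le j<L}e^{-ij\theta}$ and applying Cauchy–Schwarz gives $\int|g(\theta+is)|\le e^{Ls}$ for $s\ge0$.

For $n\ge2L$, shifting the contour to $s=L/k$ now yields
$$\Big\|\int g(\theta)e^{in\theta}\,\Pi_{\mathbf w_\theta}^{\otimes k}\Big\|_1\le e^{-Ls+ks^2/2}=e^{-L^2/(2k)} .$$
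Taking adjoints gives the same bound for $-n$. Thus $\|A\|_1\le L^{-2}e^{-L^2/(2k)}$. In this case $L^2\ge2k\log(2^{13}(2+T/k))\ge k$, and (11) follows.

Let $m_t$ be the conditional mean of $\xi$ given $\mathbf w$ and the record. By (11), $\mathbb Em_t^2\le\mathbb E|m_t|\le2^{-13}$. The next example has conditional law $\mu_{m_t}$, while expert $\mathbf w$ predicts the conditional law of $\mu_0$. By the chain rule, the learner's expected gain over $\mathbf w$ in this round is at most
$$\mathrm{KL}(\mu_{m_t}\|\mu_0)\le m_t^2\int\frac{h^2}{g\sin^2(\theta/2)}\le\frac{m_t^2}{N^2}.$$
Its total gain in the second phase is at most $2^{-13}T/N^2$.

**The tilted expert.** In the first phase, (4) shows that $\mathbf w_{\pm\alpha}$ loses $(1-\cos\alpha)/2\le\alpha^2$ per round to $\mathbf w$. In the second phase, the expected loss of $\mathbf w_\alpha$ is $R(\alpha)-\xi J(\alpha)$. Here $R$ is the expected loss under $\mu_0$, an even function, and
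$$J(\alpha)=\int h(\theta)\log\sin^2\frac{\theta-\alpha}2$$
is odd. We compute both from $\log\sin^2(\phi/2)=-2\log2-2\sum_{j\ge1}\cos(j\phi)/j$.

The function $g\sin^2(\theta/2)=(1-\cos L\theta)/(2L)$ has only even frequencies, whereas $\log\tan^2(\phi/2)$ has only odd ones. Hence $R(\alpha)=-\int g(\theta)\log\cos^2\frac{\theta-\alpha}2$. For $0\le\alpha\le1$,
$$R'(\alpha)=-2\sum_{j=1}^{L-1}(-1)^j\Big(1-\frac jL\Big)\sin j\alpha=\tan\frac\alpha2+\frac{\sin L\alpha}{2L\cos^2(\alpha/2)}\le2\alpha .$$
For $0\le\alpha\le1/N$ we have $g(\alpha)\ge L/2$ and $2\cos N\alpha-\cos2N\alpha\ge1$, so
$$J'(\alpha)=-\frac{g(\alpha)(2\cos N\alpha-\cos2N\alpha)}{4N^2}\le-\frac1{16N}.$$

Over both phases, expert $\mathbf w_{-\xi\alpha}$ therefore gains at least $T\alpha/(32N)-T\alpha^2$ on $\mathbf w$. At $\alpha=1/(64N)$ this equals $2^{-12}T/N^2$. Combining the three estimates,
$$r_{T,k}\ge\log T_0-8+2^{-13}T/N^2 .$$
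Since $N^2=O(k\min\{k,\log(2+T/k)\})$, this proves (2). ■

## Appendix C. Proof of Theorem 3: Upper Bound

Put $\mathbf z_t=y_t\mathbf x_t$, $u_t(\mathbf w)=(1+\mathbf w\cdot\mathbf z_t)/2$ and $U=\prod_tu_t$. We have $U(\mathbf w)=\operatorname{tr}(\Pi_{\mathbf w}^{\otimes T}\bigotimes_t\Pi_{\mathbf z_t})$. Also $\Pi_{\mathbf w}^{\otimes T}$ is dominated by the symmetric projector $(T+1)\int\Pi_{\mathbf v}^{\otimes T}d\sigma$. Hence, for $0<\eta\le1$,
$$\int U^\eta\,d\sigma\ge(\max U)^{\eta-1}\int U\,d\sigma\ge\frac{(\max U)^\eta}{T+1}. \tag{12}$$

Both learners below form estimates $\hat\ell_t(\mathbf w)$ and use $d\pi_t\propto e^{-\eta\sum_{r<t}\hat\ell_r}d\sigma$, with mean $\bar{\mathbf w}_t$. Suppose that, given the record,
$$\mathbb E\hat\ell_t(\mathbf w)\le-\log u_t(\mathbf w)+a,\qquad\log\int\mathbb Ee^{-\eta\hat\ell_t}\,d\pi_t\le\eta\big(\log q_t(y_t|\mathbf x_t)+a'\big). \tag{13}$$
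Let $Z=\int e^{-\eta\sum_t\hat\ell_t}d\sigma$. Telescoping and Jensen's inequality give $\mathbb E\log Z\le\eta\sum_t(\mathbb E\log q_t(y_t|\mathbf x_t)+a')$. Convexity of $\phi\mapsto\log\int e^\phi d\sigma$ gives $\mathbb E\log Z\ge\log\int U^\eta d\sigma-\eta aT$. With (12),
$$r_{T,k}\le\eta^{-1}\log(T+1)+(a+a')T. \tag{14}$$

**A plug-in learner.** Perform the covariant measurement and guess $y$ with probability $(1+y\,\bar{\mathbf w}_t\cdot\hat{\mathbf x})/2$. With $\hat{\mathbf z}=y_t\hat{\mathbf x}$, set $\hat\ell_t(\mathbf w)=-\log\frac{1+\mathbf w\cdot\hat{\mathbf z}}2$. The second condition in (13) holds with $\eta=1$ and $a'=0$.

Let $d$ be the angle between $\hat{\mathbf z}$ and $\mathbf z=\mathbf z_t$. As a state vector, $|\hat{\mathbf z}\rangle=\cos\frac d2|\mathbf z\rangle+e^{i\phi}\sin\frac d2|{-\mathbf z}\rangle$, where $\phi$ is uniform and independent of $d$. Subharmonicity gives $\mathbb E_\phi\log|A+Be^{i\phi}|\ge\log|A|$. Since $\cos^2(d/2)$ has density $(k+1)s^k$ on $[0,1]$, the first condition holds with $a=1/(k+1)$. Thus
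$$r_{T,k}\le\log(T+1)+T/(k+1). \tag{15}$$

**A debiased learner.** We replace the logarithm by a polynomial that can be estimated without bias.

**Lemma 7** *Let $2\le L\le k/5$ be an integer, $\epsilon=L^{-2}$ and $\chi=L^2/k$. There is $\eta\le1$ with $1/\eta=O(e^{52\chi})$ for which the following holds. From the label and a covariant measurement of $k-1$ copies, one can compute $\hat\ell(\mathbf w)$ such that, for all $\mathbf w$ and $u=(1+\mathbf w\cdot\mathbf z)/2$,*
$$\mathbb E\hat\ell(\mathbf w)\le-\log u,\qquad\mathbb Ee^{-\eta\hat\ell(\mathbf w)}\le(u+30\epsilon)^\eta .$$

**Proof** *Step 1: the polynomial.* For $u=\sin^2\phi$ let $S(u)=\sin^2(L\phi)/(L^2\sin^2\phi)$, a polynomial in $u$ of degree $L-1$. It is an average of the functions $\cos2j\phi$ with $|j|<L$, so $0\le1-S\le\min\{1,2L^2u\}$.

In the identity
$$\frac{L^2}{\sin^2L\phi}=\sum_{j=0}^{L-1}\frac1{\sin^2(\phi+j\pi/L)},$$
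two of the angles are within $\pi/L$ of $\pi\mathbb Z$, and at least one of them has $j\ne0$. Hence $1/S\ge1+L^2u/\pi^2$. The polynomial $G=(1-S)/u$ therefore satisfies
$$\frac1{u+10\epsilon}\le G(u)\le\min\Big\{\frac1u,\frac3{u+\epsilon}\Big\}.$$
Fix $\mathbf w$ and let $f(\mathbf z)=\int_{u}^1G$, where $u=(1+\mathbf w\cdot\mathbf z)/2$. Then $f\in\mathcal P_L$ and
$$-\log(u+10\epsilon)\le f\le-\log u. \tag{16}$$

*Step 2: inverting the measurement.* Let $\Omega(\mathbf z)=((\mathbf w+\mathbf z)/2,\,1/L)\in\mathbb R^4$ and $\omega=|\Omega|=\sqrt{u+\epsilon}$. Give $\mathcal P_L$ the norm $\|F\|_\omega=\max|F|\omega$.

Let $X_1,X_2,X_3$ be the derivatives along rotations about the coordinate axes. They preserve $\mathcal P_L$, and $|\nabla F|^2=\sum_i(X_iF)^2$. Along a rotation, $F\Omega$ is a vector trigonometric polynomial of degree at most $L+1$. Bernstein's inequality and $|X_i\Omega|\le1/2\le L\omega/2$ give
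$$\|X_iF\|_\omega\le(L+1+L/2)\|F\|_\omega\le2L\|F\|_\omega .$$
So the Laplacian $\Delta=\sum_iX_i^2$ has norm at most $12L^2$.

Let $D$ now refer to $k-1$ copies. Comparing (6) with the eigenvalues $-j(j+1)$ of $\Delta$ gives the product formula of Berezin (1975):
$$D=\prod_{n\ge k}\Big(1+\frac\Delta{n(n+1)}\Big)\quad\text{on }\mathcal P_L .$$
Each $\Delta/(n(n+1))$ has norm at most $1/2$, and these norms sum to at most $12\chi$. Inverting each factor by its Neumann series gives $\|D^{-1}\|\le e^{24\chi}$.

Put $F=D^{-1}f$ and $\hat\ell(\mathbf w)=F(\hat{\mathbf z})$. Then $\mathbb E\hat\ell(\mathbf w)=f(\mathbf z)$, and (16) gives the first claim. Since $|\nabla u|\le\omega$, we have $\|X_if\|_\omega\le3$. As $D$ commutes with the $X_i$,
$$|\nabla F|\le V/\omega,\qquad V=6e^{24\chi}.$$

*Step 3: fluctuations.* Put $\nu=1/(L\omega(\mathbf z))\le1$, and let $d$ be the angle between $\mathbf z$ and $\hat{\mathbf z}$. The weight $\omega$ is $\frac12$-Lipschitz and at least $1/L$. On the geodesic joining the two points it is therefore at least $\omega(\mathbf z)/(1+Ld/2)$. It follows that
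$$|F(\hat{\mathbf z})-F(\mathbf z)|\le V\nu\,Ld\,(1+Ld/2)\le V\nu(1+L^2d^2).$$

The variable $Y=-2k\log\cos(d/2)$ is standard exponential, and $L^2d^2\le4\chi Y$. So $W=\hat\ell-\mathbb E\hat\ell$ satisfies $|W|\le B\nu(1+Y)$, where $B=V(2+4\chi)$. Choose $\eta=1/(22B^2)$, which has the stated size. Then $\eta B\le1/2$, and
$$\mathbb Ee^{-\eta W}\le1+\tfrac12\eta^2B^2\nu^2\,\mathbb E\big[(1+Y)^2e^{(1+Y)/2}\big]\le1+\eta\nu^2\le(1+2\nu^2)^\eta .$$
Here the expectation in brackets equals $26\sqrt e<44$, and the last step uses $e^{\nu^2}\le1+2\nu^2$. Finally $\nu^2=\epsilon/(u+\epsilon)$, so $(u+10\epsilon)(1+2\nu^2)\le u+30\epsilon$. Together with (16), this proves the second claim. ■

The learner applies Lemma 7 to $k-1$ copies. It measures the remaining copy with
$$E_t(y)=\frac{\int\Pi_{y\mathbf w}\,d\pi_t+30\epsilon I}{1+60\epsilon}.$$
By concavity of $s\mapsto s^\eta$, (13) holds with $a=0$ and $a'=60\epsilon$. Thus (14) gives
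$$r_{T,k}\le O\big(e^{52L^2/k}\log T\big)+60T/L^2. \tag{17}$$

Let $n=T/(k\log T)$ and $s=\min\{k,\log(2+n)\}$. If $s\le21$, then (15) implies (3). Otherwise take $L=\lfloor\sqrt{ks/104}\rfloor$, which lies between $2$ and $k/5$. The second term of (17) is $O(T/(ks))$. The first is
$$O(\sqrt n\log T)=O\Big(\frac{n\log T}{\log(2+n)}\Big)=O\Big(\frac T{ks}\Big).$$
This proves (3) and completes the proof of Theorem 3. ■
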